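# Two Lyapunov inequalities are as hard as any strict linear matrix inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The iteration bound of the Projective Method for linear matrix inequalities (LMI) is proportional to the logarithm of a condition number. This paper shows that the structure of control problems does not keep that logarithm small, even for two Lyapunov inequalities. Strict feasibility of any rational LMI reduces in polynomial time to the existence of a common quadratic Lyapunov function for two stable matrices. Moreover, for all large $p$ there are two stable $p\times p$ matrices with bounded integer entries which have a common Lyapunov matrix, but only with condition number at least $2^{2^{cp^2/\log p}}$. On this pair the Projective Method, started at the identity and using any step sizes up to $2^{2^p}$, needs $2^{cp^2/\log p}$ iterations. The exponent $p^2/\log p$ is optimal up to the logarithm.

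*Keywords:* Linear matrix inequalities; Common quadratic Lyapunov functions; Projective Method; Lower bounds

## 1. Introduction

The LMIs of control theory are far from generic: their unknowns are matrices, and they have few terms. Gahinet and Nemirovski [6] built their implementation of the Projective Method on this observation, with systems of Lyapunov inequalities as the model case. They showed that structure lowers the cost of an iteration. Their iteration bound, of order (row size) $\times$ $\log$(condition number), makes no use of structure. We ask how much structure can improve it.

Two problems are compared:

- The *structured feasibility problem* with $n_t$ terms [6, Eq. (54)]. Given $L_j,R_j\in\mathbb Q^{m\times q}$, find a symmetric $Z$ such that
$$\mathcal B(Z):=\sum_{j=1}^{n_t}\bigl(L_jZR_j^T+R_jZL_j^T\bigr)>0. \tag{1}$$
- The *common Lyapunov problem*. Given two stable $p\times p$ matrices, find a symmetric $Y$ such that
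$$A_1Y+YA_1^T<0,\qquad A_2Y+YA_2^T<0. \tag{2}$$

One Lyapunov inequality with a stable integer matrix is easy. The map $Y\mapsto AY+YA^T$ is onto, so the method stops at its first projection, and Cramer's rule gives a solution with polynomially many bits. For two inequalities we prove the following.

- Every problem (1) reduces to a problem (2) with $p=O(n_t(m+q))$. Hence (2) is polynomially equivalent to strict feasibility of general rational LMIs (Theorem 4 and Corollary 5).
- There are feasible instances of (2) with bounded integer entries in which every solution has $\log\operatorname{Cond}(Y)\ge 2^{cp^2/\log p}$. Every rational solution needs that many bits (Theorem 11).
- On these instances the Projective Method, started at $I$, takes at least $2^{cp^2/\log p}$ iterations. This holds for the explicit step size of [6] and for any rule with steps at most $2^{2^p}$ (Theorem 12).

For bounded integer entries, $2^{O(p^2)}$ bounds both the best $\log\operatorname{Cond}(Y)$ and the iteration count with the explicit step (Theorem 14).

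The closest earlier result is Khachiyan's example, an LMI with $m$ rows whose solutions need $2^{\Theta(m)}$ bits. Pataki and Touzov [8] analyze its mechanism, Tarasov and Vyalyi [14] simulate arithmetic circuits by LMIs, and Porkolab and Khachiyan [10] give general upper bounds. Those constructions choose the coefficient matrices freely and spend at least one row per squaring. Ours performs nearly quadratically many squarings within the rigid format (2).

In control, exponential bit sizes are known for the nonconvex problem of output feedback [1], and there are complexity lower bounds for nonquadratic Lyapunov functions of switched systems [2]. Criteria for special cases of (2) are surveyed in [12]. We know of no earlier superpolynomial lower bound on the size of its solutions. Iteration lower bounds for Karmarkar's algorithm, such as [11], concern the factor in front of the logarithm.

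After the preliminaries of Section 2, the reduction is given in Section 3. Section 4 builds a very thin LMI with a bounded number of terms, and Section 5 combines the two.

## 2. Notation and preliminaries

We adopt these conventions.

- $\mathcal S^q$ is the space of symmetric $q\times q$ matrices, with the semidefinite order. A matrix is *stable* if its eigenvalues have negative real parts.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\operatorname{Cond}(Y)=\lambda_{\max}(Y)/\lambda_{\min}(Y)$. Adjoints refer to the Frobenius product.
- $M[i,j]$ is a block of a partitioned matrix, and $\mathbb N_a=\{0,\dots,a-1\}$.
- A family of matrices is *bounded* if their norms are at most an absolute constant and their entries have a fixed common denominator. Sums, products and block arrangements of boundedly many bounded matrices are bounded.
- The *thickness* of a feasible problem (1) is
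$$\mu(\mathcal B):=\sup\{\mathcal B(Z)_{11}:\ \mathcal B(Z)>0,\ \|Z\|\le1\}. \tag{3}$$

### 2.1. The Projective algorithm

Let $\mathcal A$ be an injective linear map with range $E\subset\mathcal S^m$. We run Algorithm 4 of [6] from $X_0=I$. At iteration $k$, put $S_k=X_k^{-1}$, and let $X_k^+$ be the projection of $X_k$ onto $E$ for the scalar product $\operatorname{Tr}(S_kXS_kX')$. The algorithm stops if $X_k^+>0$. Otherwise
$$S_{k+1}=S_k-\gamma_kS_k(X_k^+-X_k)S_k, \tag{4}$$
where $\gamma_k$ must keep $S_{k+1}>0$.

Let $\psi_k=S_k^{1/2}(X_k^+-X_k)S_k^{1/2}$. With the *explicit step* $\gamma_k=1/(1+\|\psi_k\|)$, Theorem 7 of [6] bounds the number of iterations on a strictly feasible problem by
$$1+\frac{m}{1-\log2}\ \inf_{X\in E,\,X>0}\log\operatorname{Cond}(X). \tag{5}$$

**Lemma 1.** *For any step sizes,*
$$\mathcal A^*(S_kX_k^+S_k)=\mathcal A^*(I),\qquad \operatorname{Tr}X_k^+\le m,\qquad \|S_{k+1}\|\le(1+|\gamma_k|\sqrt m)\,\|S_k\|.$$

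**Proof.** By the definition of the projection, $\mathcal A^*(S_kX_k^+S_k-S_k)=0$. Thus (4) preserves $\mathcal A^*(S_k)$, which gives the first claim. Since $X_k^+\in E$, it follows that $\operatorname{Tr}X_k^+=\operatorname{Tr}(S_kX_k^+S_kX_k^+)$. The squared length of $X_k$ in the current metric is $m$, so Pythagoras' theorem gives $\operatorname{Tr}X_k^++\|\psi_k\|_F^2=m$, with both terms nonnegative. Finally, $S_{k+1}=S_k^{1/2}(I-\gamma_k\psi_k)S_k^{1/2}$. □

### 2.2. Stein inequalities

Let $T$ be nilpotent and $A=(I+T)^{-1}(T-I)$. All eigenvalues of $A$ equal $-1$, and
$$2(Y-TYT^T)=-(I+T)(AY+YA^T)(I+T)^T, \tag{6}$$
$$Y=\sum_{t\ge0}T^t(Y-TYT^T)(T^t)^T. \tag{7}$$
Hence $AY+YA^T<0$ is equivalent to the Stein inequality $Y>TYT^T$, and it implies $Y>0$.

We also use two standard facts [5].

- *Finsler's lemma.* If $D\ge0$ and the symmetric matrix $F$ is positive definite on $\operatorname{Ker}D$, then $D+tF>0$ for all small $t>0$.
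- *Inversion.* For $Y,Y'>0$, the inequality $Y>G^TY'G$ is equivalent to $(Y')^{-1}>GY^{-1}G^T$.

## 3. Reduction to two Lyapunov inequalities

Strict feasibility of a homogeneous LMI can be tested arbitrarily close to the origin. We therefore build a Stein inequality which holds weakly at the identity and whose first-order condition there is (1). Its variable has the repeated form $I\otimes V$. We then enforce this form with two unstructured inequalities.

Block constructions that replace many matrices by two are familiar for problems about products [4]. Here the construction must preserve strict quadratic inequalities exactly.

### 3.1. One inequality with a repeated variable

Appending zero columns to $L_j,R_j$ changes neither feasibility nor thickness, so assume $q\ge m$. Add the null term $L_0=(I_m\ \ 0)$, $R_0=0$, and set
$$P_j=(L_j+R_j\ \ \ 0\ \ \ 0\ \ \ L_j-R_j)\in\mathbb Q^{m\times4q},\qquad P=(P_0\ \cdots\ P_{n_t})=:(I_m\ \ P').$$
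With $K_0=2n_t+2$, define
$$C=\begin{pmatrix}-P'\\ I\end{pmatrix},\qquad \Pi=I-\frac{CC^T}{\lceil\|C\|^2\rceil},\qquad \Omega=I_{K_0}\otimes\begin{pmatrix}0&I_q\\ I_q&0\end{pmatrix}.$$
The columns of $C$ span $\operatorname{Ker}P$. Hence $0\le\Pi\le I$, $P\Pi=P$, and $\operatorname{Ker}(I-\Pi^2)=\operatorname{Range}(P^T)$.

Let $K=2^\kappa$ be the least power of two with $K\ge K_0+2$. Let $Q=\operatorname{Diag}(0,\Pi\Omega,0)$ have order $2qK$, with a first zero block of order $2q$. Let $w$ be the $(2q+1)$-th coordinate vector. For $V\in\mathcal S^{2q}$ with diagonal blocks $V',V''\in\mathcal S^q$, put
$$\mathcal D(V)=I_K\otimes V-Q(I_K\otimes V)Q^T.$$

**Lemma 2.** *(i) If $\mathcal D(V)>y\,ww^T$, then $2\mathcal B(V'-V'')>y\,e_1e_1^T$.*

*(ii) If (1) is feasible, there is $V>0$ with $\mathcal D(V)>0$.*

**Proof.** We have $\mathcal D(V)=\operatorname{Diag}(V,\mathcal D_0(V),V,\dots,V)$, where
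$$\mathcal D_0(V)=I_{K_0}\otimes V-\Pi\Omega(I_{K_0}\otimes V)\Omega\Pi.$$
Conjugation by $\Omega$ exchanges $V'$ and $V''$. So with $Z=V'-V''$,
$$P\mathcal D_0(V)P^T=\sum_j\bigl[(L_j+R_j)Z(L_j+R_j)^T-(L_j-R_j)Z(L_j-R_j)^T\bigr]=2\mathcal B(Z).$$
Since $P$ has full row rank and first column $e_1$, this gives (i).

If $\mathcal B(Z)>0$, the same identity shows that $\mathcal D_0(\operatorname{Diag}(Z,0))$ is positive definite on the kernel of $\mathcal D_0(I)=I-\Pi^2\ge0$. By Finsler's lemma, $V=I+t\operatorname{Diag}(Z,0)$ satisfies (ii) for small $t>0$. □

### 3.2. Enforcing the repetition

For $a=1,\dots,\kappa$, with $I$ of order $2^aq$, let
$$G_{1,2a-1}=\begin{pmatrix}I\\0\end{pmatrix},\quad G_{2,2a-1}=\begin{pmatrix}0\\I\end{pmatrix},\quad G_{1,2a}=\begin{pmatrix}I&0\\0&I\end{pmatrix},\quad G_{2,2a}=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
For $|j|\le2\kappa$, let $Y_j$ be symmetric of order $2^{1+\lceil|j|/2\rceil}q$. Consider the inequalities
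$$Y_j>G_{r,j}Y_{j-1}G_{r,j}^T,\qquad Y_{1-j}>G_{r,j}^TY_{-j}G_{r,j}\qquad(r=1,2;\ 1\le j\le2\kappa). \tag{8}$$

**Lemma 3.** *Every positive definite solution of (8) satisfies $Y_{-2\kappa}<I_K\otimes Y_0<Y_{2\kappa}$. Conversely, for $V>0$ and $\theta>1$, the matrices $Y_j=\theta^j\,I\otimes V$ of the appropriate orders solve (8).*

**Proof.** The first family in (8), for $j=2a-1$, shows that both diagonal blocks of $Y_{2a-1}$ exceed $Y_{2a-2}$. Averaging its two members for $j=2a$ shows that $Y_{2a}$ exceeds the block-diagonal part of $Y_{2a-1}$. Thus $Y_{2a}>I_2\otimes Y_{2a-2}$, and $Y_{2\kappa}>I_K\otimes Y_0$.

By inversion, the matrices $Y_{-j}^{-1}$ also satisfy the first family. Hence $Y_{-2\kappa}^{-1}>I_K\otimes Y_0^{-1}$.

The converse follows from $G_{r,j}(I\otimes V)G_{r,j}^T\le I\otimes V$ and $G_{r,j}^T(I\otimes V)G_{r,j}=I\otimes V$. □

### 3.3. The pair and its size

Let $p_0$ be the sum of the orders of the $Y_j$. Then $p_0<16qK<192\,n_tq$. Given $p>p_0$, partition $\mathbb R^p$ into the blocks $-2\kappa,\dots,2\kappa$, followed by $h=p-p_0$ scalar coordinates $z_1,\dots,z_h$, called the *tail*.

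For $r=1,2$, the nonzero blocks of $T_r$ are
$$\begin{aligned}
&T_r[j,j-1]=G_{r,j},\qquad T_r[1-j,-j]=G_{r,j}^T &&(1\le j\le2\kappa),\\
&T_r[-2\kappa,2\kappa]=Q,\qquad T_r[-2\kappa,z_1]=(-1)^rw,\\
&T_r[z_i,z_{i+1}]=1 &&(1\le i<h,\ i\equiv r \bmod 2).
\end{aligned}$$

These matrices are nilpotent. A full turn from block $0$ back to block $0$ multiplies by $\Gamma_r^TQ\Gamma_r$, where $\Gamma_r=G_{r,2\kappa}\cdots G_{r,1}$. This is the first ($r=1$) or last ($r=2$) diagonal block of $Q$ of order $2q$, which is zero. A tail vector vanishes or leaves the tail within two steps. Therefore
$$T_r^{8\kappa+3}=0. \tag{9}$$
Set $A_r=(I+T_r)^{-1}(T_r-I)$.

**Theorem 4.** *For every problem (1) there is $p_0<192\,n_t\max(m,q)$ with the following property. For each $p>p_0$, the rational matrices $A_1,A_2$ above are stable, are computable in time polynomial in $p$ and the input length, and satisfy:*

*(i) Problem (2) is feasible if and only if (1) is. In every solution $Y$, the difference of two fixed diagonal blocks solves (1).*

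*(ii) Every solution of (2) has $0<Y_{ii}\le2\mu(\mathcal B)\|Y\|$ for all $i>p_0$.*

**Proof.** Stability follows from (9), and the construction uses only rational linear algebra. By (6), problem (2) reads $Y>T_rYT_r^T$ for $r=1,2$.

Let $Y$ be a solution. It is positive definite by (7). Denote its diagonal blocks by $Y_j$ and its diagonal tail entries by $y_i$. The diagonal blocks $j>-2\kappa$ of the two inequalities give (8), and the tail gives $y_1>\dots>y_h$. In block $-2\kappa$ the cross terms have opposite signs for $r=1$ and $r=2$. Averaging yields
$$Y_{-2\kappa}>QY_{2\kappa}Q^T+y_1ww^T. \tag{10}$$
By Lemma 3, $V=Y_0$ satisfies $\mathcal D(V)>y_1ww^T$. By Lemma 2, $Z=V'-V''$ solves (1), and $y_1<2\mathcal B(Z)_{11}$. As $V',V''>0$, we have $\|Z\|\le\|Y\|$, and (ii) follows.

Conversely, suppose (1) is feasible. Take $V$ from Lemma 2(ii), and put $Y_j=\theta^jI\otimes V$ and $y_i=y_1/i$. Then (8) holds for $\theta>1$, and (10) holds when $\theta-1$ and $y_1>0$ are small. Let $Y$ be block diagonal with these blocks. Each block column of $T_r$ has at most one nonzero block. So $Y-T_rYT_r^T$ is block diagonal, and its blocks are positive definite. □

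**Corollary 5.** *Strict feasibility of rational LMIs and feasibility of (2) for stable rational pairs are equivalent under polynomial-time many-one reductions.*

**Proof.** Problem (2) is an LMI. Conversely, one extra variable brings any strict LMI to the form $\sum_ix_iF_i>0$ [6, Section 3]. Setting $x_i=Z_{ii}$ turns this into (1), with terms $L_{ij}=\frac12F_ie_je_i^T$ and $R_{ij}=e_je_i^T$. □

## 4. A thin LMI with a bounded number of terms

The order of the pair in Theorem 4 is proportional to $n_t$. To obtain nearly $p^2$ squarings, we must perform them with a bounded number of terms. We first place the squarings in a quadratic matrix equation, and then force that equation by an LMI.

Throughout this section, $\ell\ge2$ and
$$\nu=2^\ell-1,\qquad\alpha=\lfloor2^{\ell-1}/\ell\rfloor,\qquad\beta=2^{\ell-1},\qquad N=\alpha\beta.$$

### 4.1. Repeated squaring in a matrix equation

Give position $(i,k)$ of an $\mathbb N_\alpha\times\mathbb N_\beta$ array the *number* $s=(\alpha-1-i)\beta+k$. Let $\mathcal F_1$ and $\mathcal F_2$ carry the entry at $(i,k)$ to $(i,i+k)\in\mathbb N_\alpha\times\mathbb N_\nu$ and to $(i+k,k)\in\mathbb N_\nu\times\mathbb N_\beta$, respectively. Then
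$$\bigl(\mathcal F_1(u)\,\mathcal F_2(u)\bigr)_{ik}=u_{ik}^2+\sum_{d\ne0}u_{i,k+d}\,u_{i+d,k}, \tag{11}$$
where entries outside the array are zero. Each product in the sum has a factor with a higher number than $(i,k)$. If the entries decrease quickly, one matrix product thus approximately squares all of them. This use of the index $i+k$ comes from Strassen's extraction of independent scalar products from matrix multiplication [13].

A *move* is a map $M\mapsto LMR^T$, where $L,R$ are 0–1 matrices with at most one 1 in each row and column. Equivalently, it relocates entries by one injective partial map of the rows and one of the columns. The next lemma realizes each $\mathcal F_r$ by iterating two moves. Let
$$\Lambda=\{(t,j):0\le t\le\ell,\ 0\le j<\alpha+2^t\},\qquad|\Lambda|\le3\cdot2^\ell.$$

**Lemma 6.** *There are a move $\mathcal I$ into the $\Lambda\times\mathbb N_\nu$ arrays, maps $\mathcal T_1,\mathcal T_2$ on these arrays that are each a sum of two moves, and moves $\mathcal O_1,\mathcal O_2$, such that*
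$$\mathcal T_r^{\ell+1}=0,\qquad\mathcal O_r\mathcal T_r^t\mathcal I=0\quad(0\le t<\ell),\qquad\mathcal O_r\mathcal T_r^\ell\mathcal I=\mathcal F_r.$$

**Proof.** Given in Appendix A. □

Storing the counter $t$ causes the logarithmic loss in $N$. An exponent of the same form, $n^2/\log n$, occurs in Pierre's theorem on the rational index of context-free languages [9], a combinatorial relative of this construction.

Let $\mathcal N$ carry entry number $s$ to number $s+1$ and discard the last entry. It is the sum of the two moves $(i,k)\mapsto(i,k+1)$ and $(i,\beta-1)\mapsto(i-1,0)$.

Consider symmetric matrices with seven groups of rows, indexed by
$$\mathbb N_\alpha,\ \mathbb N_\nu,\ \mathbb N_\beta,\ \Lambda,\ \mathbb N_\nu,\ \Lambda,\ \mathbb N_\nu.$$
Their order is $n\le10\cdot2^\ell$. Define $\Phi:\mathcal S^n\to\mathcal S^n$ by
$$\begin{aligned}
80\,\Phi(M)[4,5]&=\mathcal I\mathcal NM[1,3]+\mathcal T_1M[4,5],&\quad80\,\Phi(M)[1,2]&=\mathcal O_1M[4,5],\\
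80\,\Phi(M)[6,7]&=\mathcal I\mathcal NM[1,3]+\mathcal T_2M[6,7],&\quad80\,\Phi(M)[2,3]&=\mathcal O_2M[6,7].
\end{aligned}$$
The transposed blocks are filled by symmetry, and all others vanish. Thus $\Phi=\frac1{80}\sum_{j=1}^{20}\Phi_j$ for twenty moves $\Phi_j$, and
$$\Phi(I)=0,\qquad\|\Phi(M)\|_F\le\tfrac14\|M\|_F. \tag{12}$$

Let $e$ be the array with a single 1 at number $0$. Let $B_0$ be symmetric with $B_0[4,5]=B_0[6,7]=\mathcal Ie/80$, and with no other nonzero blocks apart from their transposes. Put $B=\frac12I+B_0$.

**Lemma 7.** *The equation $\Theta=B+\Phi(\Theta^2)$ has a symmetric solution with $\|\Theta\|<1$ such that*
$$0<\varepsilon:=(\Theta^2)_{ab}\le2^{-2^N},$$
*where $(a,b)$ is position number $N-1$ of block $[1,3]$.*

**Proof.** With $\Theta=\frac12I+U$, the equation reads $U=B_0+\Phi(U+U^2)$. Since $\|B_0\|_F=1/40$, its right-hand side is a contraction of the set of symmetric, entrywise nonnegative matrices with $\|U\|_F\le1/20$. Let $U$ be the fixed point. Then $\|\Theta\|<1$.

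Only the blocks $[1,2],[2,3],[4,5],[6,7]$ of $U$ and their transposes can be nonzero. Hence $\Theta^2$ agrees with $U$ in blocks $[4,5]$ and $[6,7]$, while
$$x:=\Theta^2[1,3]=U[1,2]\,U[2,3].$$
Solving the equation for block $[4,5]$ gives
$$U[4,5]=\sum_{t=0}^{\ell}80^{-t-1}\,\mathcal T_1^t\,\mathcal I(e+\mathcal Nx),$$
and likewise for $[6,7]$. Put $\lambda=80^{-\ell-2}$ and $u=\lambda(e+\mathcal Nx)$. By Lemma 6, $U[1,2]=\mathcal F_1(u)$ and $U[2,3]=\mathcal F_2(u)$. In particular, the entries of $u$ lie in $[0,1/20]$.

Index entries by their numbers, and let $v_s=\max_{s'\ge s}u_{s'}$, with $v_N=0$. By (11),
$$u_0=\lambda,\qquad u_{s+1}=\lambda x_s\quad(s<N-1),\qquad u_s^2\le x_s\le u_s^2+\nu v_{s+1}.$$
All $u_s$ are therefore positive. Also $v_{s+1}\le\lambda v_s^2+\lambda\nu v_{s+1}$. Since $\lambda\nu\le\frac12$, this gives $v_{s+1}\le v_s^2$. Finally, $v_0\le\frac12$ and $\varepsilon=x_{N-1}=u_{N-1}^2$. □

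### 4.2. From the equation to an LMI

The idea is easiest to see for a random variable $\xi\in[-1,1]$. One always has $\operatorname{Var}(\xi^2)\le4\operatorname{Var}(\xi)$, so the constraint $16\operatorname{Var}(\xi)\le\operatorname{Var}(\xi^2)$ forces $\xi$ to be constant. This constraint is not convex in the moments. It becomes convex when the first moment is an affine function of the second with slope at most $\frac14$ in absolute value.

For the matrix version we use block forms of the usual moment and localizing matrices [7]:
$$H_1=\begin{pmatrix}I&M_1&M_2\\M_1&M_2&M_3\\M_2&M_3&M_4\end{pmatrix},\qquad H_2=\begin{pmatrix}I-M_2&M_1-M_3\\M_1-M_3&M_2-M_4\end{pmatrix}.$$

**Lemma 8.** *If $M_1,\dots,M_4\in\mathcal S^n$ and $H_1,H_2\ge0$, then $M_1^2\le M_2\le I$ and*
$$\operatorname{Tr}(M_4-M_2^2)\le4\operatorname{Tr}(M_2-M_1^2).$$

**Proof.** Given in Appendix B. □

From now on $M_1$ stands for $B+\Phi(M_2)$. Define
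$$g=16\operatorname{Tr}(M_2-M_1^2)-\operatorname{Tr}(M_4-M_2^2).$$
Each $\Phi_j^*\Phi_j$ is a coordinate projection, so the quadratic part of $g$ is a sum of squares:
$$\|M_2\|_F^2-16\|\Phi(M_2)\|_F^2=\frac1{20}\sum_j\|M_2-\Phi_j^*\Phi_jM_2\|_F^2+\frac1{400}\sum_{i<j}\|\Phi_iM_2-\Phi_jM_2\|_F^2.$$
Stack twenty copies of each matrix in the first sum and one copy of each in the second, and divide by 20. This gives a $590n\times n$ matrix $\mathcal R(M_2)$ whose squared Frobenius norm is the expression above.

For a new variable $W\in\mathcal S^n$, put
$$\Psi=W+16M_2-M_4-16B^2-16\bigl(B\Phi(M_2)+\Phi(M_2)B\bigr).$$
Then
$$\operatorname{Tr}\Psi=g+\operatorname{Tr}\bigl(W-\mathcal R(M_2)^T\mathcal R(M_2)\bigr). \tag{13}$$
Consider the following affine system in $M_2,M_3,M_4,W$:
$$(M_2)_{ab}-\operatorname{Tr}\Psi>0,\qquad H_1>0,\qquad H_2>0,\qquad\begin{pmatrix}W&\mathcal R(M_2)^T\\\mathcal R(M_2)&I\end{pmatrix}>0. \tag{14}$$

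**Lemma 9.** *System (14) is feasible, and every solution has $(M_2)_{ab}-\operatorname{Tr}\Psi\le\varepsilon$.*

**Proof.** For a solution, let $\Delta=\|M_2-\Theta^2\|_F$. Since $\|M_1\|,\|\Theta\|\le1$, (12) gives
$$\|M_1^2-\Theta^2\|_F\le2\|M_1-\Theta\|_F\le\Delta/2.$$
By (13) and Lemma 8,
$$\operatorname{Tr}\Psi\ge g\ge12\operatorname{Tr}(M_2-M_1^2)\ge12\|M_2-M_1^2\|_F\ge6\Delta.$$
As $(M_2)_{ab}\le\varepsilon+\Delta$, the bound follows.

For feasibility, take $0<\sigma<1-\|\Theta\|$ and set
$$M_j=\frac1{2\sigma}\int_{-\sigma}^{\sigma}(\Theta+tI)^j\,dt,\qquad W=\mathcal R(M_2)^T\mathcal R(M_2)+\sigma I.$$
Here $M_2=\Theta^2+\sigma^2I/3$, so $M_1=\Theta=B+\Phi(M_2)$ as required. In an eigenbasis of $\Theta$, the matrices $H_1$ and $H_2$ split into Gram matrices of $(1,\xi,\xi^2)$ and $(1,\xi)$. The weights are $1$ and $1-\xi^2$ on subintervals of $(-1,1)$, so both matrices are positive definite. Finally, $(M_2)_{ab}-\operatorname{Tr}\Psi\to\varepsilon>0$ as $\sigma\to0$. □

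### 4.3. Removing the trace and the constant term

Written directly in the form (1), the trace in (14) would cost about $n$ terms, and so would the homogenized constant term. Stein inequalities avoid both costs.

Let $J$ be the nilpotent shift $Je_i=e_{i+1}$ of the order at hand, and let $\mathcal G(M)=\sum_{t\ge0}J^tM(J^t)^T$. The map $\mathcal G$ inverts $U\mapsto U-JUJ^T$ and preserves positive definiteness. Moreover $\mathcal G(e_1e_1^T)=I$, and the last diagonal entry of $\mathcal G(M)$ is $\operatorname{Tr}M$.

**Theorem 10.** *For each $\ell\ge2$ there is a feasible problem (1) with $n_t=O(1)$, with $m,q=O(2^\ell)$, with bounded coefficient matrices, and with $\mu(\mathcal B)\le2^{-2^N}$.*

**Proof.** Introduce $U_0\in\mathcal S^n$, and replace the first inequality of (14) by
$$(M_2)_{ab}-(U_0)_{nn}>0,\qquad U_0-JU_0J^T-\Psi>0.$$
The second of these forces $(U_0)_{nn}>\operatorname{Tr}\Psi$. Conversely, any solution of (14) extends by $U_0=\mathcal G(\Psi+\eta I)$ for small $\eta>0$. We obtain a feasible LMI $\mathcal B_0(y)+F>0$, where $y$ collects the variables, $\mathcal B_0$ is linear and $F$ is bounded. By Lemma 9, its $(1,1)$ entry is at most $\varepsilon$ at every solution.

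Let $F_\pm=(I\pm F)/2$, so that $F_+^2-F_-^2=F$. With a scalar $\tau$ and symmetric variables $U_\pm$, consider the homogeneous system
$$\mathcal B_0(y)+F_+U_+F_+-F_-U_-F_->0,\qquad\pm\bigl(\tau e_1e_1^T+JU_\pm J^T-U_\pm\bigr)>0,\qquad\tau>0. \tag{15}$$
It is feasible: take a solution $y$, with $\tau=1$ and $U_\pm=I\mp\eta\mathcal G(I)$ for small $\eta>0$.

In any solution of (15), $U_+<\tau I<U_-$. So the first matrix in (15) is at most $\mathcal B_0(y)+\tau F$. Hence $y/\tau$ solves the affine LMI, and the $(1,1)$ entry of that first matrix is at most $\varepsilon\tau$.

Regard the eight variables as diagonal blocks of one symmetric matrix $Z$, and let $\mathcal B(Z)$ be the block-diagonal arrangement of (15). Since $\tau\le\|Z\|$, we have $\mu(\mathcal B)\le\varepsilon$. By construction, $\mathcal B(Z)$ is symmetric and is a sum of $O(1)$ expressions $LZR^T$ with bounded $L,R$. Averaging it with its transpose gives the form (1). □

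## 5. Conditioning and complexity

For problem (2), the map handed to the Projective Method is
$$\mathcal A(Y)=-\operatorname{Diag}(A_1Y+YA_1^T,\ A_2Y+YA_2^T)\in\mathcal S^{2p}. \tag{16}$$
It is injective because $A_1$ is stable.

### 5.1. Size of the Lyapunov matrices

**Theorem 11.** *There are absolute constants $c,D>0$ with the following property. For every sufficiently large $p$, there are stable matrices $A_1,A_2\in\mathbb Z^{p\times p}$, with entries at most $D$ in absolute value, for which (2) is feasible and every solution satisfies*
$$\log\operatorname{Cond}(Y)\ge2^{cp^2/\log p},\qquad\log\operatorname{Cond}(\mathcal A(Y))\ge2^{cp^2/\log p}.$$
*Every rational solution has an entry of at least $2^{cp^2/\log p}$ bits.*

**Proof.** Apply Theorem 4 to the LMI of Theorem 10. Then $p_0\le c_12^\ell$ for an absolute constant $c_1$. Choose the largest $\ell$ with $34c_12^\ell\le p$. This gives
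$$h=p-p_0\ge33p_0,\qquad N=\Omega(p^2/\log p). \tag{17}$$

Since $n_t=O(1)$, we have $\kappa=O(1)$, and the matrices $T_r$ are bounded. By (9), $A_r$ is a fixed integer polynomial in $T_r$, so it is bounded too. Multiplying $A_1,A_2$ by their common denominator gives the integer pair. This changes neither the solutions nor the range of $\mathcal A$, so we keep the unscaled matrices in all computations.

By Theorem 4(ii),
$$0<Y_{ii}\le2^{1-2^N}\|Y\|\qquad(i>p_0). \tag{18}$$
Hence $\operatorname{Cond}(Y)\ge2^{2^N-1}$. If all numerators and denominators in $Y$ have at most $t$ bits, (18) also gives $2t+\log_2p\ge2^N-1$.

Next, (6), (7) and (9) give
$$\|Y\|=O(\|\mathcal A(Y)\|). \tag{19}$$
Testing the first block of $\mathcal A(Y)$ on a lowest eigenvector of $Y$ gives $\lambda_{\min}(\mathcal A(Y))\le2\|A_1\|\lambda_{\min}(Y)$. So $\operatorname{Cond}(\mathcal A(Y))=\Omega(\operatorname{Cond}(Y))$, and (17) completes the proof. □

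### 5.2. Number of iterations

Theorem 11 shows that the bound (5) is huge. It does not yet show that the algorithm is slow, since a well-conditioned iterate might happen to project into the thin feasible cone. The long tail rules this out. Every solution is nearly of low rank, while the invariant $\mathcal A^*(I)$ of Lemma 1 is not.

**Theorem 12.** *Run the Projective algorithm from $X_0=I$ on (16), for the pair constructed in Theorem 11 with $p$ large. If $|\gamma_k|\le2^{2^p}$ for all $k$, and in particular with the explicit step, it performs at least $2^{c'p^2/\log p}$ iterations. Here $c'>0$ is an absolute constant.*

**Proof.** Suppose the algorithm stops at iteration $k$, with $X_k^+=\mathcal A(Y)>0$. Lemma 1 and (19) give $\|Y\|=O(p)$. Let $Y'$ be $Y$ with its tail rows and columns set to zero. From $|Y_{ij}|^2\le Y_{ii}Y_{jj}$ and (18),
$$\|Y-Y'\|=O(p^2)\,2^{-2^{N-1}}.$$

Put $W=\mathcal A^*(S_k\mathcal A(Y)S_k)$ and $W'=\mathcal A^*(S_k\mathcal A(Y')S_k)$, where
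$$\mathcal A^*(S)=-\sum_{r=1}^2\bigl(A_r^TS[r,r]+S[r,r]A_r\bigr).$$
Each of $\mathcal A$ and $\mathcal A^*$ multiplies rank by at most 4, so $\operatorname{rank}W'\le16p_0$.

By Lemma 1, $W=-\sum_r(A_r+A_r^T)$. The matrix $T_r$ is block triangular with respect to the tail, and its tail block $N_r$ satisfies $N_r^2=0$. Hence the tail block of $A_r$ is $-I+2N_r$, which couples only consecutive coordinates. The principal submatrix of $W$ on $z_1,z_3,z_5,\dots$ is therefore $4I$. By (17), its order exceeds $16p_0$.

Some unit vector $\xi$ supported on these coordinates thus lies in $\operatorname{Ker}W'$, and
$$4=\xi^T(W-W')\xi\le O(1)\,\|S_k\|^2\,\|Y-Y'\|.$$
For large $p$ this gives $\log_2\|S_k\|\ge2^{N-3}$. The last claim of Lemma 1 now yields
$$\sum_{j<k}\log_2\bigl(1+|\gamma_j|\sqrt{2p}\bigr)\ge2^{N-3}. \tag{20}$$
Each term is at most $2^{p+1}$, so $k\ge2^{N-p-4}$. The result follows from (17). □

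**Remark 13.** Inequality (20) holds for all step sizes. For a line search with no cap, it bounds the total number of digits in the steps from below, but it does not bound the number of steps.

### 5.3. Upper bounds

We use the following result [3]. If a polynomial of degree $d\ge2$ in $k$ variables, with integer coefficients of at most $t$ bits, has a real zero, then it has one of norm at most $2^{t\,d^{O(k)}}$.

**Theorem 14.** *Let $A_1,A_2\in\mathbb Z^{p\times p}$ be stable, with entries of at most $L$ bits. If (2) is feasible, it has a solution for which $\log\operatorname{Cond}(Y)$ and $\log\operatorname{Cond}(\mathcal A(Y))$ are at most $L\,2^{O(p^2)}$. The Projective algorithm with $X_0=I$ and the explicit step then stops within $L\,2^{O(p^2)}$ iterations.*

**Proof.** After scaling a solution, we may write $\mathcal A(Y)=I+GG^T$. So the quartic polynomial $\|\mathcal A(Y)-I-GG^T\|_F^2$ has a real zero. It has $O(p^2)$ variables and coefficients of $O(L+\log p)$ bits. Hence it has a zero with $\log\|Y\|\le L\,2^{O(p^2)}$.

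At this zero $\mathcal A(Y)\ge I$, so $Y>0$ and $\lambda_{\min}(Y)\ge1/(2\|A_1\|)$. This bounds both condition numbers, and (5) bounds the iterations. □

## 6. Conclusions

The structure that makes each iteration of the Projective Method cheap gives almost no worst-case protection against a large number of iterations. One Lyapunov inequality is solved by a single projection. Two are polynomially equivalent to the general strict feasibility problem. For feasible stable pairs with bounded integer entries, the worst-case iteration count $k(p)$ from $X_0=I$ with the explicit step satisfies
$$\Omega(p^2/\log p)\le\log k(p)\le O(p^2).$$
Any other method that writes out a rational Lyapunov matrix meets the same lower bound through the length of its output.

The constants in the construction are large, so the results do not conflict with the good behavior on random problems reported in [6]. We leave open whether the factor $\log p$ can be removed, and whether Theorem 12 extends to an exact line search with no cap.

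## Appendix A

**Proof of Lemma 6.** Identify $\mathbb N_\nu$ with the residues modulo $\nu=2^\ell-1$. Division by 2 modulo $\nu$ rotates the $\ell$ binary digits one place to the right. So the parity of the residue $2^{-t}k$ is digit $t$ of $k$ for $t<\ell$, and $2^{-\ell}k=k$.

Let $\mathcal I$ carry $(i,k)$ to $((0,i),k)$. Each $\mathcal T_r$ is the sum of one move for each $b\in\{0,1\}$. These moves are defined only on rows with $t<\ell$.

*The map $\mathcal T_1$.* Move $b$ sends row $(t,j)$ to $(t+1,j)$ when digit $t$ of $j$ is $b$. It sends every column $k$ to $2^{-1}(k+b)$ modulo $\nu$. By induction, $\mathcal T_1^t\mathcal I$ carries $(i,k)$ to
$$\bigl((t,i),\ 2^{-t}(k+(i\bmod2^t))\bigr).$$

*The map $\mathcal T_2$.* Move $b$ sends row $(t,j)$ to $(t+1,j+b2^t)$, which lies in $\Lambda$. It sends column $k$ to $2^{-1}k$ modulo $\nu$ when $k$ has parity $b$. By induction, $\mathcal T_2^t\mathcal I$ carries $(i,k)$ to
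$$\bigl((t,\ i+(k\bmod2^t)),\ 2^{-t}k\bigr).$$

All these row and column maps are injective. Each move raises $t$ by one, so $\mathcal T_r^{\ell+1}=0$. Since $i+k<\nu$, the positions reached at $t=\ell$ are $((\ell,i),i+k)$ and $((\ell,i+k),k)$. Let $\mathcal O_r$ keep the rows with $t=\ell$, drop the label $t$, and restrict to the index ranges of $\mathcal F_r$. The stated identities follow. □

## Appendix B

**Proof of Lemma 8.** The leading $2\times2$ block of $H_1$ gives $M_2\ge M_1^2$, and the leading block of $H_2$ gives $M_2\le I$. Let
$$\tilde H_1=\begin{pmatrix}M_4&-2M_3&M_2\\-2M_3&4M_2&-2M_1\\M_2&-2M_1&I\end{pmatrix},\qquad\tilde H_2=\begin{pmatrix}M_2&-M_1\\-M_1&I\end{pmatrix}.$$
The first is congruent to $H_1$, and the second is positive semidefinite because $M_2\ge M_1^2$. Therefore
$$0\le\operatorname{Tr}(H_1\tilde H_1)=\operatorname{Tr}\bigl(2M_4-8M_1M_3+6M_2^2\bigr),$$
$$0\le\operatorname{Tr}(H_2\tilde H_2)=\operatorname{Tr}\bigl(2M_2-2M_1^2-M_2^2+2M_1M_3-M_4\bigr).$$
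Adding four times the second inequality to the first gives
$$0\le8\operatorname{Tr}(M_2-M_1^2)-2\operatorname{Tr}(M_4-M_2^2).\qquad\square$$

## References

[1] A.A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636 (2026).

[2] A.A. Ahmadi and R.M. Jungers, Lower bounds on complexity of Lyapunov functions for switched linear systems, *Nonlinear Analysis: Hybrid Systems* 21 (2016) 118–129.

[3] S. Basu and M.-F. Roy, Bounding the radii of balls meeting every connected component of semi-algebraic sets, *J. Symbolic Computation* 45 (2010) 1270–1279.

[4] V.D. Blondel and J.N. Tsitsiklis, When is a pair of matrices mortal?, *Information Processing Letters* 63 (1997) 283–286.

[5] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory* (SIAM, Philadelphia, PA, 1994).

[6] P. Gahinet and A. Nemirovski, The Projective Method for solving linear matrix inequalities, *Mathematical Programming* 77 (1997) 163–190.

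[7] J.B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. on Optimization* 11 (2001) 796–817.

[8] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, arXiv:2103.00041 (2021).

[9] L. Pierre, Rational indexes of generators of the cone of context-free languages, *Theoretical Computer Science* 95 (1992) 279–305.

[10] L. Porkolab and L. Khachiyan, On the complexity of semidefinite programs, *J. Global Optimization* 10 (1997) 351–365.

[11] M.J.D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, *Mathematical Programming* 62 (1993) 153–197.

[12] R. Shorten, F. Wirth, O. Mason, K. Wulff and C. King, Stability criteria for switched and hybrid systems, *SIAM Review* 49 (2007) 545–592.

[13] V. Strassen, Relative bilinear complexity and matrix multiplication, *J. Reine Angew. Math.* 375/376 (1987) 406–443.

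[14] S.P. Tarasov and M.N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, *Discrete Applied Mathematics* 156 (2008) 2070–2078.
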